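# Quickest Detection of a New Ferromagnetic Edge in an Ising Forest of Small Trees under Active Node Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Detection of one new edge in a zero-field Ising forest on $d$ nodes is studied when only $k$ adaptively chosen nodes can be read per step. The pre-change structure is known and its weights are arbitrary and unknown. The new edge has correlation at least a known constant $\tau\in(0,1)$. Let $D$ be the Kullback–Leibler divergence at correlation $\tau$, and let $\alpha$ be the required mean time to false alarm. Suppose that $k=o(d)$, $\log d=k^{o(1)}$ and $d^3\le\alpha\le e^{d^3}$, and that every tree has at most $k^{1/3}$ nodes. We prove that the minimax delay under Pollak's criterion is

$$\frac{1+o(1)}{D}\left[\log\alpha+\frac{1-\tau}{2}\Big(\frac dk\Big)^2\log k\right].$$

Under Lorden's criterion, the coefficient of the second term is determined within a factor of two. The procedure regroups nodes according to their recent readings. The converse covers every adaptive sampling rule and rests on a spectral bound for the matrix of likelihood ratios.

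**Keywords:** Quickest change detection, Ising models, active sampling

## Chapter 1 Introduction

A change in a network can leave every marginal distribution intact and show only in the dependence between two nodes. Seeing it requires reading both nodes at the same time. When few nodes can be read at once, detection must therefore begin with a search.

Lin [8] studied such changes for Ising models on a forest. With all nodes observed and only the pre-change structure known, Lin's generalized CuSum detects a new edge with the optimal delay $(1+o(1))\log\alpha/D$. To save samples, Lin also proposed reading fixed representative nodes, which loses a constant factor through correlation decay. The thesis ends by asking what active selection of nodes could achieve.

For networks of fixed size, first-order optimal active procedures are known. Xu, Mei and Moustakides [16] treat independent streams, and Veeravalli, Fellouris and Moustakides [14] treat general controlled sensing. The closest work is by Chaudhuri, Fellouris and Tajer [2], whose round robin CuSum detects changes in dependence. Their upper bound has an additive search term that grows with the number of sampled subsets. Their converse has no such term.

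Related limits are known for testing. Castro, Lugosi and Savalle [1] study adaptive detection of Gaussian correlations under a total measurement budget. In our setting, their divergence argument gives a search cost of order $(d/k)^2$. Dagan and Shamir [3] determine the memory and communication needed to find a very weakly correlated pair, up to logarithmic factors.

This paper lets both the network and the sampling budget grow, under the assumptions in the abstract.

1. Chapter 3 gives a procedure in which every node carries a short register of its recent spins. Nodes with equal registers are read together. Correlated nodes then tend to stay together before any pair has been singled out.
2. Chapter 4 shows that no procedure does better to first order under Pollak's criterion. This converse only needs the trees to have $o(d)$ nodes.

### 1.1 Contribution of the Paper

To our knowledge, two features of the search cost are new.

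The first is the factor $\log k$. For independent streams, adaptivity removes the logarithm of the dimension from the cost of a sparse search [10]. Here a logarithm survives, and it is the logarithm of the budget. A sampling rule cannot concentrate on the true pair until its likelihood ratio reaches $k^{1-o(1)}$.

The second is the constant $1-\tau$. Before that level is reached, adaptivity can multiply the rate at which the true pair is read by $1/(1-\tau)$, and asymptotically by no more.

Under the same assumptions, this answers Lin's question for both Lorden's and Pollak's criteria. The full-observation delay $(1+o(1))\log\alpha/D$ is attainable if and only if $(d/k)^2\log k=o(\log\alpha)$. Unlike [8], our procedure assumes a known sign and a known lower bound for the new correlation.

## Chapter 2 Backgrounds

Logarithms are natural. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\circ$ for the entrywise product.

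### 2.1 Ising Model in a Forest

For a forest with edge set $\mathcal E$ and real weights $\theta_{ij}$, possibly zero, let

$$f_0(x)=2^{-d}\prod_{ij\in\mathcal E}(1+\tanh(\theta_{ij})\,x_ix_j),\qquad x\in\{\pm1\}^d .$$

Each spin is a fair sign, and distinct trees are independent. A pair $e=\{u,v\}$ is *admissible* if $u$ and $v$ lie in different trees. Adding $e$ with correlation $\tau'$ gives $f_1(x)=f_0(x)(1+\tau'x_ux_v)$. For $\tau'=\tau$,

$$D=D(f_1\|f_0)=\tfrac{1+\tau}2\log(1+\tau)+\tfrac{1-\tau}2\log(1-\tau).$$

### 2.2 Quickest Change Detection (QCD) with Active Sampling

The samples $x^1,x^2,\dots$ are independent, with law $f_0$ before time $\nu$ and $f_1$ from time $\nu$ on. At time $t$, a procedure chooses a set $S_t$ of at most $k$ nodes and reads $x^t$ on $S_t$. The choice may use earlier readings and fresh randomization. A pair is *jointly read* if it lies in $S_t$.

Let $\mathcal F_t$ contain the readings and randomization up to time $t$, and let the stopping time $T$ be the alarm time. The criteria of Lorden [9] and Pollak [12] are

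$$\mathrm{WADD}(T)=\sup\operatorname{ess\,sup}\mathbb E_\nu[(T-\nu+1)^+\mid\mathcal F_{\nu-1}],$$

$$\mathrm{CADD}(T)=\sup\mathbb E_\nu[T-\nu+1\mid T\ge\nu].$$

The suprema run over $\nu$, the weights, the admissible pair, and $\tau'\in[\tau,1)$. Clearly $\mathrm{CADD}\le\mathrm{WADD}$. We define $\mathrm{ARL2FA}(T)$ as the infimum of $\mathbb E_\infty T$ over the weights.

### 2.3 Standard Tools

Besides the Chernoff and Hoeffding bounds, we use four facts.

**Fact 2.3.1 (Ville).** A nonnegative supermartingale started at $1$ ever exceeds $e^\gamma$ with probability at most $e^{-\gamma}$.

**Fact 2.3.2 (Hanson–Wright).** Let $x$ be uniform on $\{\pm1\}^d$ and let $G$ be symmetric with zero diagonal. If $\lambda>0$ and $\lambda\|G\|\le1/6$, then $\mathbb E e^{\lambda x^\top Gx}\le e^{16\lambda^2\|G\|_F^2}$.

Indeed, decoupling [15, Theorem 6.1.1] and comparison with Gaussians bound the expectation by $\prod_i(1-16\lambda^2\mu_i^2)^{-1/2}$, where the $\mu_i$ are the eigenvalues of $G$.

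**Fact 2.3.3.** The norm of a nonnegative matrix is monotone in its entries. It is at most the geometric mean of the largest row sum and the largest column sum. If $B$ is symmetric and nonnegative, and $Bw\le Nw$ entrywise for a positive vector $w$, then $\|B\|\le N$.

**Fact 2.3.4 (Erdős–Hanani [4]).** For fixed $g$ and $q\to\infty$, the pairs of a $q$-element set can be covered by $(1+o(1))q^2/(g(g-1))$ subsets of size $g$.

## Chapter 3 QCD for One New Edge with Active Sampling

### 3.1 Problem Setting

Fix $\tau\in(0,1)$ and let $d\to\infty$ with

$$k=o(d),\qquad \log d=k^{o(1)},\qquad \alpha\ge d^3. \tag{A}$$

For example, $k=\lfloor d^a\rfloor$ is allowed for every $a\in(0,1)$. Put

$$L=\frac{\log\alpha}{D},\qquad W=(1-\tau)\Big(\frac dk\Big)^2\frac{\log k}{D}.$$

Treating $k\ge\sqrt d$ and $k<\sqrt d$ separately shows that $\log d=o(W)$. Also $W\le d^2$ for large $d$.

**Theorem 3.1.1.** *Assume (A), $\log\alpha\le d^3$, and that every tree has at most $k^{1/3}$ nodes. With infima over all procedures satisfying $\mathrm{ARL2FA}\ge\alpha$,*

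$$\inf\mathrm{CADD}=(1+o(1))(L+W/2),$$

$$(1-o(1))(L+W/2)\le\inf\mathrm{WADD}\le(1+o(1))(L+W).$$

The upper bounds follow from Theorem 3.4.1 on letting $\varepsilon\to0$ and $r\to\infty$. The lower bounds follow from Theorem 4.1.1.

### 3.2 Proposed Algorithm

The *score* of a joint reading of $\{u,v\}$ is $\log(1+\tau x_ux_v)$. After the change, a pair with one end in each of the two joined trees is *affected*. There are at most $k^{2/3}$ such pairs. All other admissible pairs are *null*. Without a change, every admissible pair is null.

For a null pair, the score has negative mean and its exponential has mean one. For the new edge, the score has mean at least $D$. By Hoeffding's inequality, there is $c=c(\tau)>0$ such that in either case a sum of $j$ scores is zero or has the wrong sign with probability at most $e^{-cj}$.

Fix $\varepsilon\in(0,1/4)$ and an integer $r\ge1$. Put $K=\lfloor(1-2\varepsilon)2^rk\rfloor$ and $g=\lceil1/\varepsilon\rceil+1$. Split the nodes into as few cells of size at most $K/g$ as possible, and apply Fact 2.3.4 to the cells. This gives

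$$b\le(1+\varepsilon+o(1))(d/K)^2$$

*blocks* of at most $K$ nodes, such that every pair of nodes lies in a block.

The procedure visits the blocks cyclically, starting from a uniformly random block $J$. A visit has two stages.

1. **Sorting.** Give each node of the block an independent uniform register in $\{\pm1\}^r$. Run
$$n_0=\big\lceil(1+2\varepsilon)\big((1-\tau)2^r+\tau\big)\log k/D\big\rceil$$
rounds. A round has $2^r$ steps, one per word, and each step reads the nodes whose register equals that word. At the end of the round, each node drops its oldest symbol and appends the spin it showed. After the last round, *flag* each admissible pair whose joint readings in this stage have total score above $(1+\varepsilon)\log k$.
2. **Screening.** Read all flagged pairs for $n_1=\lceil2\log k/c\rceil$ steps. A flagged pair *passes* if these scores have nonnegative sum.

If a step would need more than $(1-\varepsilon)k$ nodes, the visit reads nothing further and no pair passes. In all cases a visit lasts $n=2^rn_0+n_1$ steps.

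Each passing pair starts a **confirmation test**, which runs alongside later visits. If the running and new tests together would involve more than $k^{2/3}$ distinct pairs, no new test starts. Put

$$h=\lceil10\log d/c\rceil,\qquad C=\log\alpha+6\log d,\qquad n_2=\lceil(1+\varepsilon)C/D\rceil.$$

A test reads its pair at every step. Once it has at least $h$ scores, it is dropped whenever the last $h$ have negative sum. Otherwise it ends after $n_2$ steps, and raises the alarm if its total score is at least $C$.

For large $d$, each step reads at most $(1-\varepsilon)k+2k^{2/3}\le k$ nodes.

Grouping by observed values is the idea behind locality-sensitive hashing [5], and staged elimination is standard in adaptive sensing [10]. Here the registers decide which nodes share the next sample.

### 3.3 Important Property

**Lemma 3.3.1.** *Condition on any history before a visit. The following hold uniformly in the weights, the new edge and $\tau'$.*

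*(i) If the visit begins after the change, or there is no change, then some null pair passes with probability $O(1/k)$.*

*(ii) If the visit begins after the change and its block contains the new edge, then that pair passes with probability $1-o(1)$.*

*Proof.* By Fact 2.3.1, a null pair is flagged with probability at most $k^{-1-\varepsilon}$. The expected number of flagged null pairs is therefore $O(k^{1-\varepsilon})$. Each then passes with probability at most $k^{-2}$, which proves (i).

For (ii), first run the sorting stage without the size limit. Every register stays uniform, and registers in different post-change trees are independent. The number of nodes read in a given step thus has mean at most $(1-2\varepsilon)k$ and variance at most $2k^{1/3}K$. By Chebyshev's inequality, the limit is exceeded at some sorting step with probability $O(k^{-2/3}\log k)$.

Now consider the two ends of the new edge. Let the state be the length of the longest common suffix of their registers.

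- In state $j<r$, the two nodes are read at different times. The next state is $j+1$ or $0$, each with probability $1/2$.
- In state $r$, they are read together. The state stays at $r$ with probability $(1+\tau')/2$ and otherwise becomes $0$.

The stationary law satisfies $\pi_j=2^{-j}\pi_0$ for $j<r$ and $(1-\tau')\pi_r=\pi_{r-1}$. Hence

$$\pi_r=\frac1{(1-\tau')2^r+\tau'}\ge\frac1{(1-\tau)2^r+\tau}.$$

From any state, the chain is in state $r$ after $r$ rounds with probability at least $2^{-r}$. Its law of large numbers is therefore uniform in $\tau'$. With probability $1-o(1)$, the pair is jointly read at least $(1+2\varepsilon-o(1))\log k/D$ times.

Its successive scores are bounded and i.i.d. with mean at least $D$, so it is flagged with probability $1-o(1)$. With probability $1-o(1)$ only $o(k)$ pairs are flagged, so screening respects the size limit. The new edge then fails screening with probability at most $k^{-2}$. ∎

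A null pair shares a register in a fraction $2^{-r}$ of the rounds on average. For large $r$, an edge of correlation $\tau$ does so about $1/(1-\tau)$ times as often.

### 3.4 Performance of Proposed Algorithm

**Theorem 3.4.1.** *Under the assumptions of Theorem 3.1.1, for large $d$,*

$$\mathrm{WADD}\le(1+\delta)(L+W),\qquad \mathrm{ARL2FA}\ge\alpha,\qquad \mathrm{CADD}\le(1+\delta)(L+W/2).$$

*Here $\delta=O(\varepsilon+2^{-r})$, with an implied constant depending only on $\tau$.*

*Proof.* The definitions give

$$bn\le(1+O(\varepsilon+2^{-r}))W,\qquad h+n=o(W),\qquad n_2=(1+\varepsilon)L+o(W). \tag{3.1}$$

For the analysis, let the procedure keep running after an alarm.

**Proof for WADD.** Fix $t_0\ge\nu$, and condition on $J$ and any history before $t_0$. Fix a block containing the new edge. Take the first visit to it that begins at or after $t_0+h+n$, and let $t_1$ be its last step.

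With probability $1-o(1)$, no null pair is under test or passes at time $t_1$. There are two cases.

- A null test with at least $h$ scores survives only if its scores in $(t_1-h,t_1]$ have nonnegative sum. A union bound over pairs gives probability at most $d^2e^{-ch}=o(1)$.
- Any other such pair passed in one of at most $h+1$ visits, all begun at or after $t_0$. By Lemma 3.3.1(i), this has probability $O(h/k)=o(1)$.

On this event only affected pairs compete for tests, so the limit $k^{2/3}$ is respected. By Lemma 3.3.1(ii), the new edge starts a test with probability $1-o(1)$. That test is dropped with probability at most $n_2e^{-ch}=o(1)$, since $n_2=O(d^3)$. Its total score is at least $C$ with probability $1-o(1)$.

An alarm therefore occurs within $\Delta=bn+h+2n+n_2$ steps of $t_0$ with probability $1-o(1)$, uniformly in the history. Repeating this over successive intervals bounds the expected time from $t_0$ to an alarm by $(1+o(1))\Delta$. Now take $t_0=\nu$ and use (3.1).

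**Proof for ARL2FA.** At most $k$ tests start per step. Without a change, each raises an alarm with conditional probability at most $e^{-C}$. Hence

$$P_\infty(T\le t)\le t/(\alpha d^5). \tag{3.2}$$

Taking $t=2\alpha$ gives $\mathbb E_\infty T\ge\alpha$.

**Proof for CADD.** We first check that conditioning on $T\ge\nu$ leaves $J$ nearly uniform. Let $p_j(t)=P_\infty(T>t\mid J=j)$.

Started at block $i$, the procedure reaches block $j$ in fewer than $bn$ steps. By (3.2) and the two cases above, with probability $1-o(1)$ it arrives with no alarm raised and no test running. It then continues as a fresh copy started at $j$. Thus $p_i(t)\ge(1-o(1))p_j(t)$, uniformly in $i,j,t$.

Given $T\ge\nu$, each value of $J$ consequently has probability at most $(1+o(1))/b$. The expected wait for the visit chosen above, with $t_0=\nu$, is at most $h+2n+(1+o(1))bn/2$. That visit fails to produce an alarm with probability $o(1)$, and the expected further delay is then $O(\Delta)$. So $\mathrm{CADD}\le bn/2+n_2+o(L+W)$, and (3.1) finishes the proof. ∎

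## Chapter 4 Converse for One New Edge with Active Sampling

### 4.1 Lower Bound to the Detection Delay

**Theorem 4.1.1.** *Assume (A).*

*(a) If the largest tree has $o(d)$ nodes, then every procedure with $\mathrm{ARL2FA}\ge\alpha$ has $\mathrm{CADD}\ge(1-o(1))(L+W/2)$.*

*(b) Suppose instead that the weights are fixed and known, and that the forest has $d'$ trees of arbitrary sizes, with $k=o(d')$. Then the same bound holds with $d'$ in place of $d$ in $W$.*

Throughout this chapter, fix $\varepsilon\in(0,1/4)$ and put

$$N=\frac{1+\varepsilon}{1-\tau},\qquad m=\Big\lfloor\frac{(1-2\varepsilon)\log k}{D}\Big\rfloor,\qquad \eta=k^{-\varepsilon/30},\qquad\zeta=\sqrt\eta .$$

Note that $1+\tau N=N-\varepsilon$. By (A), $\eta^a\log d\to0$ for every fixed $a>0$. Implied constants depend only on $\varepsilon$ and $\tau$, and $d$ is large.

Call a symmetric matrix *regular* if it has zero diagonal, entries in $[0,\eta^{30}]$, row sums at most $1/\eta$, and norm at most $N$. Let $\mathcal K$ be the set of vectors in $[0,1]^d$ with at most $k$ nonzero entries. The next two lemmas are proved in Section 4.4.

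**Lemma 4.1.1.** *Let $x^1,x^2,\dots$ be i.i.d. uniform on $\{\pm1\}^d$. Let each $A_s$ be regular and determined by $x^1,\dots,x^{s-1}$. With probability $1-O(d^{-10})$, for all $t\le d^2$ and all $w\in\mathcal K$,*

$$\sum_{s\le t}y_s^\top A_sy_s\le N\|w\|^2+O(\eta)(k+M),$$

*where $y_s=w\circ x^s$ and $M=\sum_{s\le t}w^\top A_sw$.*

The leading term does not grow with $t$, even though $w$ may be chosen after seeing the data.

**Lemma 4.1.2.** *Let $|S|\le k$. Let $B$ be symmetric and supported on $S\times S$, with zero diagonal and entries in $[0,\eta^{30}]$. Suppose that*

$$w^\top Bw\le(N-\varepsilon)\|w\|^2+\zeta k\quad\text{for all }w\in[0,1]^S. \tag{4.1}$$

*Then for some $S'\subseteq S$, the restriction of $B$ to $S'\times S'$ is regular and the discarded entries sum to $O(\sqrt\zeta\,k)$.*

### 4.2 Important Property

Let the spins be i.i.d. uniform under $P_\infty$. Under $P_e$, the edge $e$ is present from time $1$ with correlation $\tau$. Let $\sigma_e$ be the time of the $m$-th joint reading of $e$.

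**Theorem 4.2.1.** *Uniformly over sampling rules and $t\le W$,*

$$\sum_eP_e(\sigma_e\le t)\le\frac{Nk^2t}{2m}+o(d^2).$$

*Proof.* By conditioning on the randomization, we may assume that the rule is deterministic.

**Step 1: stopped likelihood ratios.** Every pair starts *active*, with weight $\Lambda_0(e)=1$. At step $s$, let $B_s$ have entry $\Lambda_{s-1}(e)/k$ at each active pair $e\subseteq S_s$, and zero elsewhere.

- If $B_s$ violates (4.1) with $S=S_s$, declare a *breakdown*. Deactivate all pairs and set $A_s=0$.
- Otherwise, let $A_s$ be a restriction given by Lemma 4.1.2. Deactivate the discarded pairs, which we call *trimmed*.

A pair $e=\{u,v\}$ with $A_s(e)>0$ is *counted* at step $s$, and its weight is multiplied by $1+\tau x^s_ux^s_v$. Other weights do not change. A pair is also deactivated once it has been counted $m$ times or its weight exceeds $k^{1-\varepsilon}$.

Thus the entries of $B_s$ are at most $k^{-\varepsilon}=\eta^{30}$. Each $A_s$ is regular and determined by earlier readings. While $e$ is active, its weight is the likelihood ratio $dP_e/dP_\infty$ of the readings so far. For every pair,

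$$\frac{\Lambda_t(e)}k=\frac1k+\tau\sum_{s\le t}A_s(e)\,x_u^sx_v^s. \tag{4.2}$$

**Step 2: breakdown is unlikely under $P_\infty$.** If step $s$ is the $i$-th count of $e$, put $\hat A_s(e)=(1-i/m)A_s(e)$. Set the other entries to zero. These matrices are also regular and determined by earlier readings. We work on the event that Lemma 4.1.1 holds for both sequences.

Let $\Lambda^{(j)}_t(e)$ be the weight at time $t$ when frozen after $j$ counts. The $i$-th increment enters $\Lambda^{(j)}_t$ exactly when $j\ge i$. Since weights are nonnegative,

$$\sum_{s\le t}A_s(e)\le\frac1k\sum_{j=0}^{m-1}\Lambda_t^{(j)}(e)=\frac mk+\tau m\sum_{s\le t}\hat A_s(e)\,x_u^sx_v^s.$$

Take $w\in\mathcal K$, multiply by $w_uw_v$, and sum over $u\ne v$. Lemma 4.1.1 gives

$$M\le m\big[k+Nk+O(\eta)(k+M)\big].$$

As $m\eta\to0$, this yields $M=O(mk)$.

Now use (4.2), the bound $(\sum_uw_u)^2\le k\|w\|^2$, and Lemma 4.1.1 again:

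$$w^\top B_{t+1}w\le\sum_{u\ne v}w_uw_v\frac{\Lambda_t(uv)}k\le(1+\tau N)\|w\|^2+O(\eta mk).$$

This implies (4.1), because $1+\tau N=N-\varepsilon$ and $\eta m=o(\zeta)$. So a breakdown by time $d^2$ has $P_\infty$-probability $O(d^{-10})$.

**Step 3: change of measure.** The likelihood ratio identity gives

$$\sum_eP_e(e\text{ is counted at step }s)=k\,\mathbb E_\infty\sum_eA_s(e)\le\frac{Nk^2}2,$$

since $A_s$ has norm at most $N$ and is supported on at most $k$ nodes. By Markov's inequality,

$$\sum_eP_e(e\text{ is counted }m\text{ times by time }t)\le\frac{Nk^2t}{2m}.$$

If $\sigma_e\le t$ but $e$ has fewer than $m$ counts, then $e$ was deactivated in one of three other ways.

- *Trimming.* The same identity and Lemma 4.1.2 bound the total probability over all $e$ by $O(\sqrt\zeta\,k^2t)=O(\sqrt\zeta\,d^2\log k)=o(d^2)$.
- *Breakdown.* An active pair has weight at most $k$, so this has $P_e$-probability $O(kd^{-10})$.
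- *Large weight.* Under $P_e$, the successive scores of $e$ are bounded and i.i.d. with mean $D$. Since $mD\le(1-2\varepsilon)\log k$, one of the first $m$ partial sums exceeds $(1-\varepsilon)\log k$ with probability $o(1)$.

Summing over $e$ completes the proof. ∎

### 4.3 Proof of the Lower Bound

*Proof of Theorem 4.1.1.* For (a), take all pre-change weights zero and $\tau'=\tau$. We combine Theorem 4.2.1 with Lai's change of measure [6].

Put $t_*=\lceil L+W\rceil$. By (A), $\alpha/t_*\ge k$. There is a $\nu$ with $P_\infty(T\ge\nu)>0$ and

$$P_\infty(T<\nu+t_*\mid T\ge\nu)\le t_*/\alpha.$$

Otherwise we would have $\mathbb E_\infty T\le t_*\sum_{j\ge0}P_\infty(T\ge1+jt_*)<\alpha$.

Condition on $T\ge\nu$ and renumber time so that $\nu=1$. The earlier history has the same law under all hypotheses and is independent of later samples, so it acts as randomization. Extend the sampling rule arbitrarily beyond $T$.

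Put $n_*=\lfloor(1-\varepsilon)\log(\alpha/t_*)/D\rfloor$ and $\ell=n_*-m$. Then $0\le\ell\le L$ and $\ell=(1-\varepsilon)L-o(L+W)$.

With $P_e$-probability $1-o(1)$, the likelihood ratio stays below $(\alpha/t_*)^{1-\varepsilon/2}$ through the first $n_*$ joint readings of $e$. Therefore

$$P_e(T\le t_*,\ e\text{ is jointly read at most }n_*\text{ times by }T)\le o(1)+(t_*/\alpha)^{\varepsilon/2}=o(1).$$

If $0\le t\le W$, $\sigma_e>t$ and $T\le\ell+t$, then this event occurs. Hence

$$P_e(T\le\ell+t)\le P_e(\sigma_e\le t)+o(1).$$

Let $\bar P$ be the average of $P_e$ over the $(1-o(1))d^2/2$ admissible pairs. Theorem 4.2.1 gives, uniformly for $0\le t\le W$,

$$\bar P(T\le\ell+t)\le\frac{1+\varepsilon}{1-2\varepsilon}\cdot\frac tW+o(1).$$

Summing tail probabilities yields

$$\mathrm{CADD}\ge(1-\varepsilon)L+\frac{1-2\varepsilon}{1+\varepsilon}\cdot\frac W2-o(L+W).$$

Letting $\varepsilon\to0$ proves (a).

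For (b), choose one root in each tree and restrict the new edge to pairs of roots. Given the roots, the rest of each tree depends only on its own root, with the same conditional law before and after the change. Any reading of $k$ nodes can thus be simulated by reading at most $k$ roots. Now apply (a) to $d'$ isolated nodes. ∎

### 4.4 Some Lemmas

Lemma 4.1.2 is similar in spirit to the regularization of random graphs [7].

*Proof of Lemma 4.1.2.* Let $w$ maximize

$$\Phi(w)=w^\top Bw-N\|w\|^2+2\zeta\sum_uw_u$$

over $[0,1]^S$, and put $S'=\{u\in S:w_u<1\}$. For $u\in S'$ the partial derivative is nonpositive, so

$$(Bw)_u+\zeta\le Nw_u.$$

Hence $w_u\ge\zeta/N$ on $S'$. The restriction of $B$ has row sums at most $N^2/\zeta\le1/\eta$, and norm at most $N$ by Fact 2.3.3.

From $\Phi(w)\ge0$ and (4.1) we get $\varepsilon|S\setminus S'|\le\varepsilon\|w\|^2\le3\zeta k$. Apply (4.1) to the vector equal to $1$ on $S\setminus S'$ and $\sqrt\zeta$ on $S'$. The left side is at least $\sqrt\zeta$ times the discarded sum, and the right side is $O(\zeta k)$. ∎

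The next lemma uses Robbins's method of mixtures [13].

**Lemma 4.4.1.** *Let the $x^s$ be i.i.d. uniform, and fix a node set $R'$ and $\gamma>0$. Suppose that $\phi_s\in\mathbb R^d$ vanishes on $R'$ and is determined by $x^1,\dots,x^{s-1}$ and the coordinates of $x^s$ in $R'$. With probability at least $1-e^{-\gamma}$, for all $t$ and all $w\in[0,1]^d$,*

$$2\sum_{s\le t}\langle w\circ x^s,\phi_s\rangle\le\|w\|^2+(1+\eta)\sum_{s\le t}\|\phi_s\|^2+2\gamma/\eta.$$

*Proof.* Put $z_v=\sum_{s\le t}x_v^s\phi_s(v)$ and $V_v=\sum_{s\le t}\phi_s(v)^2$. For each $a\in\mathbb R^d$, the process $\exp\sum_v(a_vz_v-a_v^2V_v/2)$ is a supermartingale. Averaging over $a\sim\mathcal N(0,\eta I)$ gives the supermartingale

$$\prod_v(1+\eta V_v)^{-1/2}\exp\frac{\eta z_v^2}{2(1+\eta V_v)}.$$

By Fact 2.3.1, with the stated probability and for all $t$,

$$\sum_v\frac{z_v^2}{1+\eta V_v}\le\sum_vV_v+\frac{2\gamma}\eta.$$

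Finally, sum $2w_vz_v\le w_v^2(1+\eta V_v)+z_v^2/(1+\eta V_v)$ over $v$ and use $w_v\le1$. ∎

*Proof of Lemma 4.1.1.* A union bound over all $w$ would lose the constant $N$. We use it only for a part of each $A_s$ that has small norm after weighting by $w$. For the rest, we replace $w$ by small random samples, following Maurey's empirical method [11].

Rounding $w$ down to multiples of $d^{-5}$ changes the left side by $O(d^{-2})$ and does not increase the right side. We may therefore assume that $w$ lies on this grid.

**Step 1: splitting the matrices.** For a fixed node set $R$, define

$$H_s=\Big\{v:\sum_{u\in R}A_s(u,v)>\eta^{13}\Big\}.$$

Let $A_s'$ be the restriction of $A_s$ to $H_s\times H_s$, and let $A_s''=A_s-A_s'$. Both are determined by $R$ and $x^1,\dots,x^{s-1}$.

Say that $R$ *fits* $w$ if $R\subseteq\operatorname{supp}w$, $|R|\le2\eta^7k$, and for all $s\le d^2$,

$$(A_sw)_v\le2\eta^6\ \text{ for }v\notin H_s,\qquad (A_sw)_v\ge\eta^6/2\ \text{ for }v\in H_s.$$

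For every realization of the data and every $w$, some $R$ fits. To see this, include each $u$ independently with probability $\eta^7w_u$. The size condition holds with probability at least $1/2$. The sum defining $H_s$ has mean $\eta^7(A_sw)_v$ and summands at most $\eta^{30}$. By Chernoff's bound, each of the $d^3$ displayed conditions fails with probability at most $\exp(-\eta^{-17}/6)=o(d^{-3})$.

Write $\mu_s=\sum_{v\in H_s}w_v$. If $R$ fits $w$, then

$$\sum_{s\le t}\mu_s\le2\eta^{-6}M. \tag{4.3}$$

**Step 2: the part $A_s''$.** Let $G_s=\operatorname{diag}(w)A_s''\operatorname{diag}(w)$ if this matrix has norm at most $\eta^2/6$, and let $G_s=0$ otherwise. Then $\|G_s\|_F^2\le\eta^{30}w^\top A_sw$.

For fixed $(w,R)$, apply Facts 2.3.1 and 2.3.2 with $\lambda=\eta^{-2}$. With probability at least $1-d^{-20k}$, for all $t$,

$$\sum_{s\le t}(x^s)^\top G_sx^s\le16\eta^{28}M+20\eta^2k\log d=O(\eta)(k+M). \tag{4.4}$$

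There are at most $d^{8k}$ choices of a grid vector $w$ and a set $R\subseteq\operatorname{supp}w$. So (4.4) holds for all of them with probability $1-O(d^{-10})$.

Suppose that $R$ fits $w$. The rows of $\operatorname{diag}(w)A_s\operatorname{diag}(w)$ outside $H_s$ form a matrix with row sums at most $2\eta^6$ and column sums at most $1/\eta$. This matrix plus its transpose dominates $\operatorname{diag}(w)A_s''\operatorname{diag}(w)$ entrywise. By Fact 2.3.3, the latter has norm at most $2\sqrt{2\eta^5}\le\eta^2/6$. Hence (4.4) bounds $\sum_{s\le t}y_s^\top A_s''y_s$.

**Step 3: the part $A_s'$.** Let $\Pi_s$ project onto the eigenvectors of $A_s'$ with eigenvalue above $\eta^7$. It is supported on $H_s\times H_s$, and $\Pi_s\preceq\eta^{-14}(A_s')^2$. The entry and row-sum bounds then give

$$\Pi_s(u,u)\le\eta^{-14}\cdot\eta^{30}\cdot\eta^{-1}=\eta^{15}.$$

Put $Q=\sum_{s\le t}\|\Pi_sy_s\|^2$. For a fitting $R$, (4.3) gives

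$$\sum_{s\le t}y_s^\top A_s'y_s\le NQ+\eta^7\sum_{s\le t}\mu_s\le NQ+2\eta M. \tag{4.5}$$

It remains to bound $Q$. For a second fixed set $R'$, let $\phi_s$ vanish on $R'$, and put

$$\phi_s(v)=\eta^{-7}\sum_{u\in R'}\Pi_s(v,u)\,x_u^s\qquad(v\notin R').$$

Apply Lemma 4.4.1 with $\gamma=(|R|+|R'|+10)\log d$. Since $\sum_Rd^{-|R|}=(1+1/d)^d<3$, its conclusion holds for all $(R,R')$ at once with probability $1-O(d^{-10})$.

Fix data in this event, a vector $w$, and a fitting $R$. Average that conclusion over a random $R'$ containing each $u$ independently with probability $\eta^7w_u$. Denoting the average by $\mathbb E'$, we have

$$\mathbb E'\langle y_s,\phi_s\rangle=\sum_{u\ne v}(1-\eta^7w_v)\,y_s(v)\Pi_s(v,u)y_s(u)\ge\|\Pi_sy_s\|^2-(\eta^7+\eta^{15})\mu_s,$$

$$\mathbb E'\|\phi_s\|^2\le\|\Pi_sy_s\|^2+\eta^{-7}\sum_uw_u\Pi_s(u,u)\le\|\Pi_sy_s\|^2+\eta^8\mu_s.$$

Also $\mathbb E'\gamma\le(3\eta^7k+10)\log d=O(\eta^2k)$. Together with (4.3), these give

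$$2Q\le\|w\|^2+(1+\eta)Q+O(\eta)(k+M).$$

As $\|w\|^2\le k$, it follows that $Q\le\|w\|^2+O(\eta)(k+M)$. Substituting in (4.5) and adding (4.4) proves the lemma. ∎

## Chapter 5 Conclusion

### 5.1 Summary

Under the assumptions of Theorem 3.1.1, reading only $k$ nodes per step adds $(1-\tau)(d/k)^2\log k/(2D)$ to the minimax Pollak delay, to first order. The same constant appears on both sides of the argument. In the procedure, $1/(1-\tau)$ is the gain from keeping agreeing nodes together. In the converse, it is the fixed point of $N\mapsto1+\tau N$, which controls the likelihood ratio matrix on the sampled set.

### 5.2 Future Work

Under Lorden's criterion, the coefficient of $W$ is only shown to lie between $1/2$ and $1$. For an edge of unknown sign the converse still applies, but we have not determined the exact constant. Budgets polylogarithmic in $d$ fall outside assumption (A).

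For large trees with known strong weights, correlation propagation may shorten the search. Theorem 4.1.1(b) limits this gain in terms of the number of trees, and the exact cost remains open.
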